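# Derandomized knockoffs: false discovery rate bounds below the nominal level

Claude

*Autonomous unpublished manuscript*

## Abstract

Derandomized knockoffs (Ren and Barber, 2024) averages e-values over repeated runs of the knockoff filter and applies the e-BH procedure at level $\alpha$. Its false discovery rate (FDR) is known to be at most $\alpha$ and is much smaller in experiments. Finding a sharper bound was left as an open problem. In this paper, we give such bounds. With no new assumption, we subtract from $\alpha$ the expectation of a statistic computed from the runs, and we show that the false discovery proportion has geometric tails. For Gaussian covariates and an arbitrary response, we then show that any fixed amount of noise in each run changes the order of the FDR. If the signals are sparse, the runs are numerous, and no null feature is favored in advance, the FDR is $O(\alpha/\sqrt{\log p})$, where $p$ is the number of features. This rate is optimal, and it becomes polynomial below a sharp sparsity threshold. If either the noise or the condition on the nulls is removed, the worst-case FDR tends to $\alpha$.

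## 1. Introduction

Variable selection asks which of many measured features carry information about a response once the others are accounted for. The knockoff filter (Barber and Candès, 2015; Candès et al., 2018) answers this with FDR control by comparing each feature with a randomly generated copy. Its output therefore changes from run to run.

Ren and Barber (2024) remove this variability by converting each run into e-values, averaging them, and applying e-BH at level $\alpha$. Their main theorem (Theorem 3 there) states that $\mathrm{FDR}\le\alpha$ for any number of runs. They observe a much lower FDR in simulations, and ask which mild conditions yield a sharper bound, as happens for stability selection. Later work has enlarged the selected set and allowed $\alpha$ to be chosen after seeing the data. To our knowledge, $\alpha$ has remained the best bound for the procedure itself.

**Our contributions.** We first strengthen the theorem under its own hypotheses. Theorem 1 lowers the bound by an explicit term, and shows that the false discovery proportion reaches $k\alpha$ with probability at most $2^{1-k}$.

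Our main results concern Gaussian covariates, when each run sees a noisy copy of the design. The noise plays the role that subsampling plays in stability selection. Theorem 2 gives an explicit finite-sample bound. Theorem 3 shows that with $M$ runs and at most $s$ non-nulls,
$$\mathrm{FDR}\le\alpha\Big(\frac{C}{\sqrt{\log p}}+\frac{Cs}{M}+9\beta\Big).$$
Here $\beta$ is the weight of the nulls that the statistic favors in advance. It vanishes for large $p$ if the nulls are exchangeable and $s\le p^\gamma$ with $\gamma<1$. In general it has an upward-biased estimate based on the negative knockoff statistics. Theorem 4 shows that the rate is sharp and that both conditions are needed. Appendix A treats a class of statistics for which the knockoffs themselves supply the noise.

### 1.1 Problem setup

We observe $n$ i.i.d. draws of $(X,Y)$ with $X\in\mathbb R^p$, collected in $(\mathbf X,\mathbf Y)$. The law of $X$ is known, and that of $Y\mid X$ is arbitrary. The set of nulls is $\mathcal H_0=\{j:Y\perp X_j\mid X_{-j}\}$, and $\mathcal H_1$ is its complement. For a selected set $\mathcal S$,
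$$\mathrm{FDP}=\frac{|\mathcal S\cap\mathcal H_0|}{|\mathcal S|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$

### 1.2 Background: derandomized knockoffs

A run draws valid knockoffs $\tilde{\mathbf X}$ and computes $W=\mathcal W([\mathbf X,\tilde{\mathbf X}],\mathbf Y)\in\mathbb R^p$. The statistic may be randomized, and swapping a feature with its knockoff flips the sign of that coordinate. The law of $W$ is invariant under flipping the signs of any set of nulls (Candès et al., 2018, Lemmas 3.2 and 3.3). We call this the *coin-flip property*.

Put $R(t)=\#\{j:W_j\ge t\}$ and $N(t)=\#\{j:W_j\le-t\}$, and fix $\alpha_{\rm kn}\in(0,1)$. Let $T$ be the smallest $t$, among $\infty$ and the nonzero values $|W_j|$, such that
$$1+N(t)\le\alpha_{\rm kn}R(t)\quad\text{or}\quad R(t)<1/\alpha_{\rm kn}.$$
From $M$ runs, i.i.d. given the data, define
$$f_j(W)=\frac{\mathbf 1\{W_j\ge T\}}{1+N(T)},\qquad q_j=\frac1M\sum_{m=1}^Mf_j(W^{(m)}).$$
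The averaged e-values are $pq_j$. We allow $M=\infty$, in which case $q_j$ means $q_j^\infty=\mathbb E[f_j(W)\mid\mathbf X,\mathbf Y]$.

The e-BH procedure (Wang and Ramdas, 2022) finds the largest $\hat k$ such that at least $\hat k$ of the $q_j$ reach $1/(\alpha\hat k)$. It selects those features, or none if there is no such $\hat k$. When $\mathcal S\neq\varnothing$, setting $\hat t=1/(\alpha|\mathcal S|)$ gives
$$\frac{\mathrm{FDP}}\alpha=\sum_{j\in\mathcal H_0}\hat t\,\mathbf 1\{q_j\ge\hat t\}\le\sum_{j\in\mathcal H_0}q_j.\tag{1}$$
Ren and Barber's theorem follows because the last sum has mean at most one.

### 1.3 Background: Gaussian smoothing

For $\rho\in(0,1)$, write $\sigma=\sqrt{1-\rho^2}$ and $P_\rho g(u)=\mathbb E\,g(\rho u+\sigma\xi)$, where $\xi$ is standard Gaussian in $\mathbb R^d$. Then $P_\rho=e^{\tau L}$ with $\tau=\log(1/\rho)$ and $L=\Delta-u\cdot\nabla$. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. Define
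$$Q_b=\Phi\Big(\frac{\Phi^{-1}(b)-\rho\zeta}{\sigma}\Big),\qquad \zeta\sim\mathcal N(0,1),$$
which has mean $b$. We use four known facts, with means and norms taken under the standard Gaussian law.

- **(G1)** If $g,h$ take values in $[0,1]$ and $\mathbb Eg=b$, then $\mathbb E[hP_\rho g]\le\mathbb E[\mathbf 1\{\zeta\le\Phi^{-1}(\mathbb Eh)\}Q_b]$ (Borell, 1985; Mossel and Neeman, 2015).
- **(G2)** For $\nu\ge0$, $\|P_\rho g\|_{1+\nu}\le\|g\|_{1+\rho^2\nu}$ (Nelson, 1973).
- **(G3)** For Lipschitz $g$, $\mathbb E[g^2\log(g^2/\mathbb Eg^2)]\le2\mathbb E|\nabla g|^2$ (Gross, 1975). Consequently $\operatorname{Var}g\le\mathbb E|\nabla g|^2$.
- **(G4)** For $\nu>0$, $e^{zL}$ is holomorphic and contractive on $L^{1+\nu}$ in the sector $|\arg z|<\arcsin\{2\sqrt\nu/(1+\nu)\}$ (Liskevich and Perelmuter, 1995). Cauchy's estimate then gives
$$\|LP_\rho g\|_{1+\nu}\le\frac{1+\nu}{2\tau\sqrt\nu}\|g\|_{1+\nu}.$$

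### 1.4 Additional related work

Meinshausen and Bühlmann (2010), Shah and Samworth (2013) and Ren, Wei and Candès (2023) bound the expected number of false selections at a fixed frequency threshold. Their sharper bounds use exchangeable nulls or shape constraints. Blier-Wong and Wang (2024) improve e-value thresholds under assumptions on the shape of the null law. We make no shape assumption, and our threshold depends on the data.

Adding Gaussian noise is an established idea. Nouraie, Zhu and Muller (2026) jitter the design in stability selection, and Kuang, Gang and Xia (2026) calibrate thresholds for private e-values. In other directions, Luo, Fithian and Lei (2024) estimate the FDR of general selection rules, and Ramdas (2026) pools knockoff runs into fractional decisions.

That smoothing improves Markov's inequality was conjectured by Talagrand (1989). The Gaussian case was proved by Eldan and Lee (2018) and, with the sharp order, by Lehec (2016); see also Shaposhnikov (2026). These results motivated ours. They concern one function at one fixed threshold, whereas e-BH requires a bound for many functions at a data-dependent threshold.

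## 2. Sharper bounds without additional conditions

### 2.1 Mirror e-values

Let $f_j^-(W)$ be $f_j$ evaluated after flipping the sign of $W_j$, and let $q_j^-$ be its average over the runs. This is the weight earned by the knockoff of feature $j$, and computing it needs no refitting. Let $G$ be geometric, with $\mathbb P(G\ge k)=2^{-k}$ for $k=0,1,\dots$. Its first, second and fifth moments are $1$, $3$ and $541$.

**Lemma 1.**

(a) *For every $W$, $\sum_{j=1}^pf_j^-(W)\le1$.*

(b) *For $j\in\mathcal H_0$, $f_j^-(W)$ and $f_j(W)$ have the same law.*

(c) *For every nondecreasing convex $\varphi$, $\mathbb E\varphi\big(\sum_{j\in\mathcal H_0}f_j(W)\big)\le\mathbb E\varphi(G)$.*

Part (a) uses the common-threshold argument of Barber, Candès and Samworth (2020, Lemma 6). The geometric variable in (c) appears in Janson and Su (2016).

*Proof.* (a) Let $T_j$ be the threshold after flipping $W_j$. If $f_j^->0$, then $W_j\le-T_j$. Take two such indices $j,l$ with $T_j\le T_l$. At every $t\le T_j$, both flipped vectors have counts $(R(t)+1,N(t)-1)$, so $T_l=T_j$. All such indices therefore share one threshold $T^*$. There are at most $N(T^*)$ of them, and each has $f_j^-=1/N(T^*)$.

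(b) This is the coin-flip property.

(c) Condition on $|W|$ and on the non-null statistics. List the nonzero null statistics by decreasing magnitude, breaking ties by index. Let $G'$ be the length of the initial run of positive signs, which is stochastically smaller than $G$.

Permuting the signs of the nulls with $|W_j|\ge t$ leaves the event $\{T=t\}$ unchanged. Condition further on $T$ and on the numbers $V_+,V_-$ of positive and negative nulls with $|W_j|\ge T$. These signs are then uniformly arranged, so each positive sign precedes all the negative ones with probability $1/(1+V_-)$. Hence
$$\sum_{j\in\mathcal H_0}f_j\le\frac{V_+}{1+V_-}\le\mathbb E[G'\mid T,V_+,V_-],$$
and Jensen's inequality applies. ∎

### 2.2 The bounds

Define the surplus $u_j=q_j-\hat t$ for $j\in\mathcal S$, and $u_j=q_j$ otherwise. It is nonnegative.

**Theorem 1.** *The following hold for any covariate law, any statistic, any $\alpha_{\rm kn},\alpha\in(0,1)$ and any $M\le\infty$.*

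(a) *We have*
$$\mathrm{FDR}\le\alpha\,\mathbb E\sum_{j=1}^p(q_j^--u_j)_+\le\alpha\Big(1-\mathbb E\sum_{j=1}^p\min(q_j^-,u_j)\Big).$$

(b) *For every nondecreasing convex $\varphi$, $\mathbb E\varphi\big(\sup_\alpha\mathrm{FDP}/\alpha\big)\le\mathbb E\varphi(G)$. In particular, $\mathbb P(\mathrm{FDP}\ge k\alpha)\le2^{1-k}$ for every integer $k\ge1$.*

*Proof.* By (1) and Lemma 1(b),
$$\mathrm{FDR}/\alpha=\mathbb E\sum_{j\in\mathcal H_0}(q_j-u_j)=\mathbb E\sum_{j\in\mathcal H_0}(q_j^--u_j)\le\mathbb E\sum_{j=1}^p(q_j^--u_j)_+.$$
Lemma 1(a) gives the second inequality in (a).

The right side of (1) does not depend on $\alpha$ and is an average over runs. Jensen's inequality and Lemma 1(c) therefore give (b). For the tail bound, take $\varphi(x)=(x-k+1)_+$. ∎

Each part implies Ren and Barber's theorem. Part (a) is strictly smaller than $\alpha$ if, with positive probability, some unselected feature earns weight in one run while its knockoff earns weight in another. For $\varphi(x)=x$, part (b) is the post-hoc guarantee of Fischer and Sechidis (2025, Theorem 4), which gives only the tail bound $1/k$.

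## 3. Derandomizing with noisy runs

### 3.1 The procedure

From now on $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Fix $\rho\in(0,1]$. Each run does the following.

1. Draw a fresh independent copy $\boldsymbol\Xi$ of $\mathbf X$, and set $\mathbf X'=\rho\mathbf X+\sigma\boldsymbol\Xi$.
2. Draw knockoffs $\tilde{\mathbf X}'$ for $\mathbf X'$ with any valid sampler.
3. Compute $W=\mathcal W([\mathbf X',\tilde{\mathbf X}'],\mathbf Y)$ with any knockoff statistic.

Averaging and e-BH are unchanged, and $\rho=1$ is the original procedure. With jointly Gaussian knockoffs, $\rho<1$ is also an instance of the original algorithm. Its randomized statistic applies $\mathcal W$ to $\rho[\mathbf X,\tilde{\mathbf X}]$ plus $\sigma$ times an independent copy of that matrix.

Let $\mathcal F$ be generated by $\mathbf Y$ and the non-null columns of $\mathbf X$. Because the noise has covariance proportional to $\Sigma$, nulls remain null.

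**Lemma 2.**

(a) *The coin-flip property holds given $\mathcal F$. Moreover, $\mathbb E[f_j-f_j^-\mid\mathcal F,\mathbf X'_{-j}]=0$ for $j\in\mathcal H_0$.*

(b) *There are independent standard Gaussian arrays $U,\xi$, independent of $\mathcal F$, such that $(\mathcal F,U)$ carries the same information as the data and the following holds. With $U'=\rho U+\sigma\xi$, every bounded $h$ satisfies*
$$\mathbb E[h(W)\mid\mathbf X,\mathbf Y]=P_\rho g(U),\qquad g(u)=\mathbb E[h(W)\mid\mathcal F,U'=u].$$

The proof is in Appendix B.1. In particular, Lemma 1 holds given $\mathcal F$, and Theorem 1 still applies.

Define the *prior weight* of a null $j$ as $b_j=\mathbb E[f_j(W)\mid\mathcal F]$. By Lemma 1,
$$\sum_{j\in\mathcal H_0}b_j\le1,\qquad b_j=\mathbb E[q_j^-\mid\mathcal F].\tag{2}$$
If the null statistics are exchangeable given $\mathcal F$, then $b_j\le1/|\mathcal H_0|$. This holds, for example, when $\Sigma=I$, the knockoffs are independent copies, and the statistic treats the features symmetrically, as the Lasso coefficient difference does.

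### 3.2 A finite-sample bound

Given $\zeta$, let $Q_{b,M}$ have the law of $\mathrm{Binomial}(M,Q_b)/M$, and let $Q_{b,\infty}=Q_b$.

**Theorem 2.** *Let $\rho<1$, $r\ge1$, $t=1/(\alpha r)$ and $0\le c<t$. Put $\Psi(b)=\frac t{t-c}\mathbb E(Q_{b,M}-c)_+$. Then*
$$\mathbb E[\mathrm{FDP}\cdot\mathbf 1\{|\mathcal S|\le r\}]\le\alpha\,\mathbb E\sum_{j\in\mathcal H_0}\Psi(b_j)\le\alpha\,\mathbb E\sum_{j=1}^p\Psi(q_j^-).$$
*Moreover, $\mathbb P(|\mathcal S|>r)\le2^{1-\lfloor(1-|\mathcal H_1|/r)/\alpha\rfloor}$.*

Taking $c=0$ and $r=p$ recovers $\mathrm{FDR}\le\alpha$. The last sum in the display is observable, and the bound needs no exchangeability.

*Proof.* If $|\mathcal S|\le r$, then (1) gives
$$\frac{\mathrm{FDP}}\alpha\le\sum_{j\in\mathcal H_0}q_j\mathbf 1\{q_j\ge t\}\le\frac t{t-c}\sum_{j\in\mathcal H_0}(q_j-c)_+.\tag{3}$$
Let $\varphi(x)=\mathbb E(\mathrm{Binomial}(M,x)/M-c)_+$, or $(x-c)_+$ if $M=\infty$. This function is convex, since Bernstein polynomials preserve convexity. Replace each $f_j(W^{(m)})$ by a Bernoulli variable with that conditional mean. Jensen's inequality gives $\mathbb E[(q_j-c)_+\mid\mathbf X,\mathbf Y]\le\varphi(q_j^\infty)$.

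Condition on $\mathcal F$. By Lemma 2, $q_j^\infty=P_\rho g(U)$, where $g\in[0,1]$ has mean $b_j$. For any $a$, apply (G1) with $h=\mathbf 1\{P_\rho g>a\}$ to obtain
$$\mathbb E(P_\rho g-a)_+\le\mathbb E(Q_{b_j}-a)_+.$$
The two variables have the same mean, so they are ordered in the convex order. Thus $\mathbb E\varphi(P_\rho g)\le\mathbb E\varphi(Q_{b_j})$, which proves the first inequality.

Differentiating and changing variables gives
$$\frac{d}{db}\mathbb E\varphi(Q_b)=\mathbb E\,\varphi'\big(\Phi(\sigma\Phi^{-1}(b)-\rho\zeta)\big).$$
This is nondecreasing in $b$, so $\Psi$ is convex. The second inequality follows from (2) and Jensen's inequality.

Finally, $|\mathcal S|>r$ implies $\mathrm{FDP}\ge1-|\mathcal H_1|/r$, and Theorem 1(b) applies. ∎

For $M=\infty$ there is also a closed form. For $b,t\in(0,1]$, put
$$\eta(b,t)=\exp\Big\{-\rho^{-2}\big(\sigma\sqrt{\log(1/b)}-\sqrt{\log(1/t)}\big)_+^2\Big\}.$$

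**Proposition 1.** *Suppose that $\rho<1$, $M=\infty$, $\alpha r\ge1$, and $b_j\le b\le1$ for all nulls. Then*
$$\mathbb E[\mathrm{FDP}\cdot\mathbf 1\{|\mathcal S|\le r\}]\le\alpha\,\eta\big(b,1/(\alpha r)\big).$$

*Proof.* Let $g\in[0,1]$ have mean $b_j\le b$. By (G2),
$$\mathbb E[P_\rho g\,\mathbf 1\{P_\rho g\ge t\}]\le\inf_{\nu\ge0}t^{-\nu}b_j^{(1+\nu)/(1+\rho^2\nu)}\le b_j\inf_{\nu\ge0}t^{-\nu}b^{\sigma^2\nu/(1+\rho^2\nu)}=b_j\,\eta(b,t).\tag{4}$$
Sum over the nulls, and use (2) and the first inequality in (3). ∎

For example, take $p=10^6$, $b=2/p$, $\rho^2=1/2$, $\alpha=0.1$ and at most ten non-nulls. With $r=100$, we get $\mathrm{FDR}\le0.0114+2^{-8}<0.016$.

**Remark 1 (Raising the level).** If e-BH searches only over $\hat k\le r$, then (3) always holds. The bound of Proposition 1 is then a bound on the FDR, and $\alpha$ can be raised until it meets the target. In the example, running this version at $\alpha=0.28$ gives $\mathrm{FDR}\le0.1$.

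### 3.3 A vanishing false discovery rate

When $b\asymp1/p$, Proposition 1 gives no gain once $\alpha r$ exceeds roughly $p^{\sigma^2}$. Our main theorem covers every polynomial sparsity level and every $\rho<1$.

Let $\Theta=\Sigma^{-1}$, and let $\lambda$ be the largest eigenvalue of the matrix $(\Theta_{jl}/\sqrt{\Theta_{jj}\Theta_{ll}})_{j,l}$. It equals $1$ for independent features and is at most $2$ for AR(1) features.

**Theorem 3.** *Fix $\rho<1$, $\delta>0$ and $\lambda_0\ge1$. There is a constant $C=C(\rho,\delta,\lambda_0)$ with the following property. Suppose $p\ge2$, $\lambda\le\lambda_0$, $\alpha\le1/2$ and $|\mathcal H_1|\vee1\le s\le p$. Then for every $n$, law of $Y\mid X$, knockoff sampler, statistic, $\alpha_{\rm kn}$ and $M\le\infty$,*
$$\mathrm{FDR}\le\alpha\Big(\frac C{\sqrt{\log p}}+\frac{Cs}M+9\beta\Big),\qquad \beta=\mathbb E\sum_{j\in\mathcal H_0}b_j\mathbf 1\{b_j>p^{-\delta}/s\}.$$

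For exchangeable nulls, $\beta=0$ once $sp^\delta\le|\mathcal H_0|$. In general, (2) and Jensen's inequality give
$$\beta\le2\,\mathbb E\sum_{j=1}^p\big(q_j^--p^{-\delta}/(2s)\big)_+.$$

The difficulty is that $\hat t$ depends on all the e-values. A union bound over dyadic thresholds could cost a factor $\log p$, which would outweigh the gain. The next lemma avoids this loss by placing the supremum over thresholds inside the expectation.

**Lemma 3 (Maximal inequality).** *Fix $\rho<1$ and $\delta>0$. Let $p\ge2$ and $t_0\in[1/(2p),1]$. Consider at most $p$ functions $g_j:\mathbb R^d\to[0,1]$, with Gaussian means $b_j$, such that*
$$\sum_jb_j\le1,\qquad b_j\le2t_0p^{-\delta},\qquad\mathbb E\Big(\sum_jg_j\Big)^5\le541.$$
*Then*
$$\mathbb E\sup_{t\ge t_0}\sum_j\frac{\min(P_\rho g_j,t)^2}t\le\frac{C(\rho,\delta)}{\sqrt{\log p}}.$$

We also need to rule out very large selected sets.

**Lemma 4.** *Let $\rho<1$, $b>0$ and $J=\{j\in\mathcal H_0:b_j\le b\}$. Then*
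$$\mathbb E\Big(\sum_{j\in J}q_j-1\Big)_+^2\le\frac{4\lambda}{1-\rho}\,b^{(1-\rho)/(1+\rho)}+\frac3M.$$

These lemmas are proved in Appendices B.2 and B.3.

*Proof of Theorem 3.* Take $b=p^{-\delta}/s$, $J$ as in Lemma 4, and $t_0=1/(2s)$. The sum $Z'=\sum_{j\in\mathcal H_0\setminus J}q_j$ has mean $\beta$.

Suppose $0<|\mathcal S|\le4s$, so that $\hat t\ge t_0$. Since $t\mathbf 1\{q\ge t\}\le\min(q,t)^2/t$, equation (1) gives
$$\frac{\mathrm{FDP}}\alpha\le2\sup_{t\ge t_0}\sum_{j\in J}\frac{\min(q_j^\infty,t)^2}t+\frac2{t_0}\sum_{j\in J}(q_j-q_j^\infty)^2+Z'.$$
Given $\mathcal F$, apply Lemma 3 to the functions $g_j(u)=\mathbb E[f_j\mid\mathcal F,U'=u]$, $j\in J$. Its fifth-moment condition follows from Lemma 1(c) and Jensen's inequality. The first term therefore has mean $O(1/\sqrt{\log p})$. The second has mean at most $4s/M$, by (2) and $f_j^2\le f_j$.

If $|\mathcal S|>4s$, then $\mathrm{FDP}>3/4$, so
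$$\sum_{j\in J}q_j+Z'>\frac3{4\alpha}\ge1+\frac1{4\alpha}.$$
One of $\sum_Jq_j-1$ and $Z'$ then exceeds $1/(8\alpha)$. Hence
$$\mathbb P(|\mathcal S|>4s)\le64\alpha^2\,\mathbb E\Big(\sum_{j\in J}q_j-1\Big)_+^2+8\alpha\beta.\tag{5}$$
Apply Lemma 4, note that $b\le p^{-\delta}$, and add the two cases. ∎

### 3.4 Sharpness: a closer look

Fix $\alpha\le1/2$, $\alpha_{\rm kn}$ and $\gamma\in(0,1)$. Take $\Sigma=I$, independent knockoffs and $M=\infty$. Let $\mathrm{FDR}^*_p$ be the supremum of the FDR over all $n$, all response laws with $|\mathcal H_1|\le p^\gamma$, and all statistics with $b_j\le2/p$ for every null.

**Theorem 4.** *As $p\to\infty$, the following hold.*

(a) *If $\rho=1$, then $\mathrm{FDR}_p^*\to\alpha$.*

(b) *If $\rho<1$ and $\gamma>\sigma^2$, then $\mathrm{FDR}^*_p\asymp1/\sqrt{\log p}$.*

(c) *If $\rho<1$ and $\gamma<\sigma^2$, then with $a=(\sigma-\sqrt\gamma)^2/\rho^2$ and $a'=(1-\rho)/(1+\rho)$,*
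$$p^{-a-o(1)}\le\mathrm{FDR}^*_p\le p^{-\min(a,a')+o(1)}.$$

(d) *If the constraint on the nulls is relaxed to $b_j\le3/(\alpha p^\gamma)$, the supremum tends to $\alpha$ for every $\rho$.*

The proof is in Appendix B.4. The decay changes from polynomial to logarithmic exactly at $\gamma=1-\rho^2$, and the exponents in (c) agree near that point. By (a), no constant smaller than $\alpha$ is valid under Ren and Barber's hypotheses alone. In the examples proving the lower bounds, all non-nulls are selected with probability tending to one.

### 3.5 Comparison to conditional calibration and e-closure

Lee and Ren (2024) use the slack in (1) to enlarge the selected set, by resampling individual features and rerunning the method. The e-closure principle (Xu et al., 2025; Fischer and Sechidis, 2025) enlarges it through intersection hypotheses. Both approaches guarantee the level $\alpha$ for a modified procedure. Our results bound the slack itself. Under the conditions of Theorem 3 with $\beta=0$ and $M\gg s$, it is asymptotically the whole error budget.

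## 4. Discussion

Derandomized knockoffs satisfies stronger error bounds than $\mathrm{FDR}\le\alpha$ under its original assumptions. With Gaussian noise in the runs, sparse signals and no favored nulls, its FDR vanishes at the rate given above.

These results have limits. The constant in Theorem 3 is not optimized, so Theorem 2 is the better tool at a given $p$. Added noise weakens the signal in each run, and we make no general claim about power. For the Lasso coefficient difference without added noise, only Theorem 1 applies. Whether its FDR vanishes in high dimensions remains open.

## Appendix A. Extension: knockoffs as the only source of noise

No noise needs to be added if the features are ranked through $\mathbf X+\tilde{\mathbf X}$. An example is $W_j=\hat\theta_j\operatorname{sign}((\mathbf X_j-\tilde{\mathbf X}_j)^\top\hat{\mathbf r})$, where $\hat\theta$ and $\hat{\mathbf r}$ are the coefficients and residuals of a Lasso fit of $\mathbf Y$ on $\mathbf X+\tilde{\mathbf X}$.

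**Theorem A.1.** *Run the original algorithm with $\Sigma=I$, independent knockoffs, $M=\infty$ and fixed $\alpha$. Suppose that $|W|$ is a permutation-equivariant function of $(\mathbf X+\tilde{\mathbf X},\mathbf Y)$, and that $|\mathcal H_1|\le p^\gamma$ with $0<\gamma<1/2$. Then, with $r=p^\gamma\log p$,*
$$\mathbb E[\mathrm{FDP}\cdot\mathbf 1\{|\mathcal S|\le r\}]\le p^{-(1-\sqrt{2\gamma})^2+o(1)},\qquad\limsup_{p\to\infty}\mathrm{FDR}\le2^{2-\lceil1/\alpha\rceil}.$$

At $\alpha=0.1$, the last bound is $1/256$.

*Proof.* For a null $j$, let $k_j=\#\{l\in\mathcal H_0:|W_l|\ge|W_j|\}$ and $w_j=\min(1,32\log p/k_j)$. The $i$th smallest $k_j$ is at least $i$, so $\sum_jw_j=O(\log^2p)$. By symmetry, $\mathbb E[w_j\mid\mathcal F]\le b$ for some $b=p^{-1+o(1)}$.

Call a run bad if, for some null with $W_j\ne0$ and $k_j\ge32\log p$, fewer than a quarter of the $k_j$ counted nulls are negative. By the coin-flip property and Hoeffding's inequality, this has probability at most $p\cdot p^{-4}$. In any other run, $f_j\le w_j$ for all nulls.

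Given $\mathcal F$, the null columns of $(\mathbf X+\tilde{\mathbf X})/\sqrt2$ are a noisy copy of those of $\mathbf X$, with correlation $1/\sqrt2$. Thus $q_j\le h_j+\pi$. Here $h_j=P_{1/\sqrt2}\,g_j$ for some $g_j\in[0,1]$ with mean at most $b$, and $\pi=\mathbb P(\text{bad}\mid\mathbf X,\mathbf Y)$. With $t=1/(\alpha r)$,
$$q_j\mathbf 1\{q_j\ge t\}\le2h_j\mathbf 1\{h_j\ge t/2\}+2\pi.$$
By (3), and (4) at correlation $1/\sqrt2$, the restricted FDR is at most $2pb\,\eta(b,t/2)+2p^{-2}$. This proves the first claim.

If $|\mathcal S|>r$, then for large $p$ we have $\mathrm{FDP}\ge1-1/\log p\ge\alpha(\lceil1/\alpha\rceil-1)$. Theorem 1(b) gives the second claim. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 2

Let subscripts $0$ and $1$ denote the null and non-null columns. Since $X$ has a positive density, the intersection property of conditional independence gives $\mathbf Y\perp\mathbf X_0\mid\mathbf X_1$. Gaussian regression gives
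$$\mathbf X_0=\mathbf X_1B+U\Gamma,\qquad\boldsymbol\Xi_0=\boldsymbol\Xi_1B+\xi\Gamma,\qquad\Gamma^\top\Gamma=(\Theta_{00})^{-1}.$$
Here $\Gamma$ is invertible, $U$ and $\xi$ are standard Gaussian, and $U,\xi,\boldsymbol\Xi_1,\mathcal F$ are independent. It follows that $\mathbf X_0'=\mathbf X_1'B+U'\Gamma$, with $U'$ independent of $(\mathcal F,\mathbf X_1')$.

Thus $\mathbf X'$ has the law of $\mathbf X$, and the law of $(\mathbf Y,\mathbf X_1)$ given $(\mathbf X',\tilde{\mathbf X}')$ depends only on $\mathbf X_1'$. Swapping null columns with their knockoffs therefore preserves the joint law of $(\mathbf X',\tilde{\mathbf X}',\mathbf Y,\mathbf X_1)$. Swapping column $j$ exchanges $f_j$ with $f_j^-$ and fixes $\mathbf X'_{-j}$. This proves (a).

The vector $W$ is generated from $\mathcal F$, $U'$, $\boldsymbol\Xi_1$ and fresh randomness. Hence $\mathbb E[h(W)\mid\mathcal F,U,\xi]=g(U')$, and averaging over $\xi$ proves (b). ∎

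### B.2 Proof of Lemma 3

Write $\ell=\log p$, $h_j=P_\rho g_j$ and $H(t)=\sum_j\min(h_j,t)^2/t$. Since $H(t)\le\sum_jh_j$, we may assume that $p$ is large. Implicit constants depend only on $\rho$ and $\delta$.

**Step 1: truncation.** Put $z_0=\ell^{1/8}$, and multiply each $g_j$ by $\mathbf 1\{\sum_lg_l\le z_0\}$. The map $h\mapsto\min(h,t)^2/t$ is 2-Lipschitz, so $\mathbb E\sup_tH(t)$ changes by at most $2\cdot541/z_0^4=O(\ell^{-1/2})$. We may therefore assume $\sum_jg_j\le z_0$. We also discard functions that vanish almost everywhere.

For a unit vector $v$,
$$\partial_vh_j(u)=\frac\rho\sigma\,\mathbb E[\langle v,\xi\rangle g_j(\rho u+\sigma\xi)].$$
The Cauchy–Schwarz inequality gives, at every point,
$$\sum_j\frac{(\partial_vh_j)^2}{h_j}\le\frac{\rho^2}{\sigma^2}z_0=:\Lambda^2.\tag{6}$$

**Step 2: a smooth choice of threshold.** Let $K=\lceil\log_2(2p)\rceil+1$ and $t_k=2^kt_0$ for $0\le k<K$. We have $H(t)\le2H(t_k)$ on $[t_k,2t_k]$, and $H$ is nonincreasing on $[1,\infty)$. Hence $\sup_{t\ge t_0}H(t)\le2\max_kH(t_k)$. Define
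$$\psi_{kj}=\frac{\min(h_j,t_k)}{\sqrt{t_k}},\qquad A_k=\Big(\sum_j\psi_{kj}^2\Big)^{1/2}=H(t_k)^{1/2}.$$
Almost everywhere, $(\partial_v\psi_{kj})^2\le(\partial_vh_j)^2/h_j$. By (6), each $A_k$ is $\Lambda$-Lipschitz.

Set
$$\kappa=\ell^{1/4}\log K,\qquad\chi_k=\frac{e^{\kappa A_k}}{\sum_le^{\kappa A_l}},\qquad\bar H=\sum_k\chi_kA_k^2.$$
Then $\sum_k\chi_k=1$ and $|\nabla\chi_k|\le2\kappa\Lambda\chi_k$. The entropy of $(\chi_k)$ is at most $\log K$, so $\max_kA_k\le\sum_k\chi_kA_k+(\log K)/\kappa$. Therefore
$$\sup_{t\ge t_0}H(t)\le4\bar H+4\ell^{-1/2}.\tag{7}$$

**Step 3: an energy bound.** Let $\mathcal E=\sum_{k,j}\mathbb E[\chi_k|\nabla\psi_{kj}|^2]$ and $\theta_{kj}=\min(h_j,t_k)/t_k\in[0,1]$. Almost everywhere, $|\nabla\psi_{kj}|^2=\langle\nabla\theta_{kj},\nabla h_j\rangle$. The $h_j$ are smooth with bounded derivatives, and $\chi_k\theta_{kj}$ is bounded and Lipschitz. Gaussian integration by parts gives
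$$\mathcal E=-\sum_{k,j}\mathbb E[\chi_k\theta_{kj}Lh_j]-\sum_k\mathbb E\Big\langle\nabla\chi_k,\sum_j\theta_{kj}\nabla h_j\Big\rangle.$$

The first term is at most $\sum_j\|Lh_j\|_1$. By (G4) with $\nu=1/\ell$ and Hölder's inequality,
$$\sum_j\|Lh_j\|_1\le\frac{\sqrt\ell}\tau\sum_jb_j^{1/(1+\nu)}\le\frac{\sqrt\ell}\tau\,p^{\nu/(1+\nu)}\le\frac{e\sqrt\ell}\tau.$$

By (6) and Cauchy–Schwarz, $|\sum_j\theta_{kj}\nabla h_j|\le\Lambda\sqrt{z_0}$. The second term is thus at most $2\kappa\Lambda^2\sqrt{z_0}=O(\ell^{7/16}\log\ell)$. We conclude that $\mathcal E=O(\sqrt\ell)$.

**Step 4: the log-Sobolev inequality.** Let $\phi=\sqrt{\chi_k}\,\psi_{kj}$. Then $(\mathbb E\phi)^2\le b_j^2/t_0\le2b_jp^{-\delta}$. Jensen's inequality under the density $\phi^2/\mathbb E\phi^2$, followed by (G3), gives
$$\mathbb E\phi^2\cdot\log\frac{\mathbb E\phi^2}{(\mathbb E\phi)^2}\le\mathbb E\Big[\phi^2\log\frac{\phi^2}{\mathbb E\phi^2}\Big]\le2\,\mathbb E|\nabla\phi|^2.$$
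Either $\mathbb E\phi^2\le2b_jp^{-\delta/2}$, or the logarithm on the left is at least $\delta\ell/2$. In both cases,
$$\mathbb E\phi^2\le2b_jp^{-\delta/2}+\frac4{\delta\ell}\mathbb E|\nabla\phi|^2.$$
Now use $|\nabla\phi|^2\le2\chi_k|\nabla\psi_{kj}|^2+2\kappa^2\Lambda^2\phi^2$ and sum over $k$ and $j$:
$$\mathbb E\bar H\le2Kp^{-\delta/2}+\frac8{\delta\ell}\big(\mathcal E+\kappa^2\Lambda^2\,\mathbb E\bar H\big).$$
Since $\kappa^2\Lambda^2=O(\ell^{5/8}\log^2\ell)=o(\ell)$, the last term can be absorbed on the left. Hence $\mathbb E\bar H=O(\ell^{-1/2})$, and (7) completes the proof. ∎

### B.3 Proof of Lemma 4

Condition on $\mathcal F$. Put $d_j(u)=\mathbb E[f_j-f_j^-\mid\mathcal F,U'=u]$ and $D=\sum_{j\in J}P_\rho d_j$. By Lemmas 1(a) and 2(b),
$$\sum_{j\in J}q_j-1\le D(U)+\sum_{j\in J}(q_j-q_j^\infty).$$
The last sum has mean zero given the data, and its second moment is at most $\mathbb EG^2/M=3/M$. It remains to bound $\|D\|_2^2$.

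Let $v_j$ be the unit vector along column $j$ of $\Gamma^{-\top}$. It is orthogonal to all the other columns of $\Gamma$. The Gram matrix of the $v_j$ is a principal submatrix of the matrix defining $\lambda$, so $\sum_jv_jv_j^\top\preceq\lambda I$.

Let $\Pi_j$ average a function of $u$ over the Gaussian block $uv_j$, keeping $u(I-v_jv_j^\top)$ fixed. It commutes with Gaussian smoothing. Since $U'(I-v_jv_j^\top)$ is a function of $\mathbf X'_{-j}$, Lemma 2(a) gives $\Pi_jd_j=0$. The variance bound in (G3), applied to each block, gives
$$\sum_j\|F-\Pi_jF\|_2^2\le\lambda\,\mathbb E|\nabla F|^2$$
for Lipschitz $F$.

Take $F=P_{\sqrt\rho}D$ and $h_j=P_{\sqrt\rho}d_j$. Then
$$\|D\|_2^2=\sum_{j\in J}\mathbb E[(F-\Pi_jF)h_j]\le\big(\lambda\,\mathbb E|\nabla F|^2\big)^{1/2}\Big(\sum_{j\in J}\|h_j\|_2^2\Big)^{1/2}.$$
The Hermite expansion gives $\mathbb E|\nabla F|^2\le\max_k(k\rho^k)\|D\|_2^2\le\|D\|_2^2/(1-\rho)$. Also $|d_j|\le1$ and $\mathbb E|d_j|\le2b_j$, so (G2) and (2) give
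$$\sum_{j\in J}\|h_j\|_2^2\le\sum_{j\in J}(2b_j)^{2/(1+\rho)}\le4b^{(1-\rho)/(1+\rho)}.$$
Combining these bounds proves the lemma. ∎

### B.4 Proof of Theorem 4

**Upper bounds.** Parts (a) and (d) follow from Theorem 1. Part (b) follows from Theorem 3 with $s=p^\gamma$ and $\delta=(1-\gamma)/2$. For (c), apply Proposition 1 with $r=4p^\gamma$, and then (5) and Lemma 4 with $b=2/p$, $J=\mathcal H_0$ and $\beta=0$.

**Common construction.** Take $s=\lfloor p^\gamma\rfloor$ non-nulls, $p_0=p-s$ nulls, and $Y=\sum_{j\in\mathcal H_1}X_j$. For the non-nulls, use
$$W_j=\operatorname{sign}\big((\mathbf X_j'-\tilde{\mathbf X}_j')^\top\mathbf Y\big).$$
Each summand in this inner product has mean $\rho>0$. Choose $n$ so large that all these signs equal $+1$ with probability at least $1-p^{-2}$. On an $\mathcal F$-measurable event of probability at least $1-1/p$, the conditional failure probability given the data is at most $1/p$. We work on that event.

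The null statistics below use only the first-row entries $x_j,x_j',\tilde x_j$ of $\mathbf X,\mathbf X',\tilde{\mathbf X}'$. All statistics lie in $\{-1,0,1\}$. Thus $T=1$ whenever all non-null signs are positive and $1+N(1)\le\alpha_{\rm kn}s$. In (a)–(c) the nulls are exchangeable, so $b_j\le2/p$ for large $p$.

**Part (a).** Fix $\alpha'\in(\alpha/2,\alpha)$. Put $n_0=\alpha's/(1-\alpha')$ and $\varepsilon=\alpha_{\rm kn}(1-\alpha)/2$, and choose $z$ with $p_0\bar\Phi(z)=n_0$. In each run, draw independent $\omega_j\sim\mathrm{Bernoulli}(\varepsilon)$. For the nulls, set
$$W_j=\omega_j\big(\mathbf 1\{x_j\ge z\}-\mathbf 1\{\tilde x_j\ge z\}\big).$$
The set $A=\{j\in\mathcal H_0:x_j\ge z\}$ satisfies $|A|/n_0\to1$ in probability.

The number of negative nulls is bounded by a binomial variable that is independent of the data. Its mean $\varepsilon n_0$ tends to infinity and is at most $\alpha_{\rm kn}s/2$. With conditional probability tending to one, therefore, $T=1$ and $1+N(1)\le(1+o(1))\varepsilon n_0$. It follows that $q_j\ge(1-o(1))/n_0$ uniformly over $A\cup\mathcal H_1$.

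The e-BH threshold for $s+|A|$ selections is $(1+o_P(1))\alpha'/(\alpha n_0)$. So all of $A\cup\mathcal H_1$ is selected with probability tending to one, and $\liminf\mathrm{FDR}\ge\alpha'$. Let $\alpha'\uparrow\alpha$.

**Part (d).** Keep $n_0$ and $\varepsilon$, and fix a set $A$ of $\lfloor n_0\rfloor$ nulls. For $j\in A$, put $W_j=\omega_j\operatorname{sign}(x_j'-\tilde x_j)$. The $\omega_j$ are now independent, equal to each of $\pm1$ with probability $\varepsilon$, and zero otherwise. The remaining null statistics are zero.

By symmetry, $b_j\le1/|A|\le3/(\alpha p^\gamma)$ for large $p$. Given the data, the statistics in $A$ are i.i.d. and equal each of $\pm1$ with probability $\varepsilon$. The argument for (a) then applies.

**Parts (b) and (c).** For the nulls, put $W_j=\mathbf 1\{x_j'\ge z\}-\mathbf 1\{\tilde x_j\ge z\}$. We will choose $z$ so that $n_0=p_0\bar\Phi(z)$ satisfies $1\le n_0=o(s)$.

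Fix a null $j$. Consider the event that all non-null signs are positive, that at most $2n_0$ nulls have $\tilde x_l\ge z$, and that $\tilde x_j<z$. By Markov's inequality, its conditional probability is at least $1/3$ for large $p$. It is conditionally independent of $x_j'$, and it implies $T=1$ and $1+N(1)\le3n_0$. Therefore
$$q_j\ge\frac{\bar\Phi((z-\rho x_j)/\sigma)}{9n_0}\quad(j\in\mathcal H_0),\qquad q_j\ge\frac1{9n_0}\ge\frac1{\alpha s}\quad(j\in\mathcal H_1).$$

Define $w$ by $\bar\Phi(w)=9n_0/(\alpha s)$, and put $x=(z-\sigma w)/\rho$. All non-nulls are selected, and so is every null with $x_j\ge x$. The number $V$ of such nulls is binomial and independent of $\mathcal F$. Its mean is $\mu=p_0\bar\Phi(x)$. Size-biasing and Jensen's inequality give
$$\mathrm{FDR}\ge\Big(1-\frac1p\Big)\mathbb E\frac V{s+V}\ge\Big(1-\frac1p\Big)\frac\mu{s+1+\mu},\qquad\frac\mu s=\frac\alpha9\,\frac{\bar\Phi(w)\bar\Phi(x)}{\bar\Phi(z)}.$$

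For (c), take $n_0=1$. Then $z\sim\sqrt{2\log p}$ and $w\sim\sqrt{2\gamma\log p}$, so
$$\mu/s=p^{1-\gamma-(1-\sigma\sqrt\gamma)^2/\rho^2+o(1)}=p^{-a+o(1)}.$$

For (b), choose $z>0$ with $\bar\Phi(\sigma z)/\bar\Phi(z)=9p_0/(\alpha s)$, which is possible by continuity. Then $w=\sigma z$, $x=\rho z$ and $\rho^2z^2\sim2(1-\gamma)\log p$. Also
$$n_0=p^{(\gamma-\sigma^2)/\rho^2+o(1)}\to\infty,\qquad n_0/s=\alpha\bar\Phi(\sigma z)/9\to0,$$
as required. Mills' ratio gives $\mu/s\sim\alpha/(9\sqrt{2\pi}\,\rho\sigma z)$, which has order $1/\sqrt{\log p}$. ∎
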